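\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\swapnumbers
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ia}{{\rm I}^{\alpha}}
\newcommand{\CD}{{}_0^C{\rm D}_t^{\alpha}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Growth conditions for the controllability of nonlinear\\ fractional dispersive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study global terminal controllability of the Caputo system $\CD y=-f(y)Ay+Bu$, $0<\al<1$, with arbitrary matrices $A,B$ and a continuous positive function $f$. Contrary to a theorem of Joli\'c, Konjik and Mitrovi\'c, the Kalman rank condition alone is not sufficient. We prove that it gives controllability in every time, by smooth controls, if $|y|f(y)$ is unbounded on every half-line. We then obtain necessary and sufficient conditions for controllability in every time in three cases: $f$ is radial; $f$ changes by a bounded factor under unit translations and under $y\mapsto-y$; or $B$ has corank one. In these cases the Kalman condition characterizes controllability in a large time depending on the data, for which we give an estimate.

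\vskip5pt
\noindent{\bf MSC (2020):} Primary: 93B05; Secondary: 26A33, 34A08, 34H05
\end{abstract}

%%%%%
\section{Introduction}
%%%%%

Fractional time derivatives are a standard way of building memory into a model (see \cite{Diethelm,KST}). Because of this memory, a trajectory cannot be restarted from its present state. This is a serious obstacle in nonlinear control theory, where global results are usually obtained by concatenating trajectories.

The subject of this paper is the system
\begin{align}
\CD y(t)&=-f(y(t))Ay(t)+Bu(t),\quad t\in[0,T],\label{eq:sys}\\
y(0)&=y_0,\label{eq:init}
\end{align}
where $\al\in(0,1)$, $A\in\R^{d\times d}$, $B\in\R^{d\times N}$, and $f:\R^d\to[0,\infty)$ is continuous. Joli\'c, Konjik and Mitrovi\'c \cite{JKM} proposed it as a model of species which disperse to avoid crowding, with $f$ measuring the strength of dispersion. We call the system \emph{controllable in time $T$} if for all $y_0,y_T\in\R^d$ there are a control and a corresponding solution with $y(T)=y_T$. Only the terminal value is prescribed, since keeping a fractional system at rest afterwards is in general impossible \cite{LZ}.

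For a positive constant $f$, controllability is equivalent to the Kalman condition
\begin{equation}\label{eq:kalman}
\rank[B|AB|\cdots|A^{d-1}B]=d,
\end{equation}
see \cite{Matignon}. Nonlinear perturbations of a controllable linear fractional system have been treated by fixed point methods (e.g. \cite{BPT}), and the first order analogue of \eqref{eq:sys} was considered in \cite{DKMN}. The closest result is the main theorem of \cite{JKM} (Theorem 4.3 of the arXiv version). It asserts that \eqref{eq:kalman} implies controllability in every time when $A$ is symmetric and positive semidefinite, $f$ is positive, and $f(y)y$ is of class $C^1$. That statement is false: it fails for $f(y)=(1+|y|^2)^{-1}$ (Example \ref{ex:counter}). The behavior of $f$ at infinity has to be taken into account.

Our purpose is to determine which behavior is needed. We make no assumption on the symmetry or the sign of $A$, or on the differentiability of $f$, and all the controls that we construct belong to $C_c^\infty((0,T);\R^N)$. Call $f$ \emph{radial} if it is a positive function of some norm of $y$. Call it \emph{moderate} if it is positive and, for some constant $L$,
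\begin{equation}\label{eq:moderate}
f(z)\le Lf(y)\quad\text{whenever }|y+z|\le1.
\end{equation}
Moderate functions include $1+|\Lambda y|^2$ and $e^{|\Lambda y|}$ for any matrix $\Lambda$, and all continuous functions lying between two positive constants. Their sums, products and real powers are again moderate. In Theorems \ref{thm:main} and \ref{thm:large} we prove the following.
\begin{itemize}
\item If \eqref{eq:kalman} holds and $|y|f(y)$ is unbounded on every half-line, then the system is controllable in every time. No upper bound on $f$ is needed.
\item If $f$ is moderate or radial, then the system is controllable in every time if and only if
\begin{equation}\label{eq:NK}
\sup_{y\in W}f(y)\dist(Ay,W)=\infty\quad\text{for every subspace $W$ with }\im B\subset W\ne\R^d.
\end{equation}
The Kalman condition says that these suprema are nonzero, so \eqref{eq:NK} is its nonlinear counterpart.
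\item If $\rank B=d-1$, then, with no further assumption on $f$, the system is controllable in a given time if and only if the normal component of $f(y)Ay$ is unbounded above and below on every hyperplane parallel to $\im B$.
\item If $f$ is moderate or radial, or if $f$ is positive and $\rank B\ge d-1$, then \eqref{eq:kalman} holds if and only if any two states can be joined in all sufficiently large times. Our bound on the time has the optimal order for $f(y)=(1+|y|^2)^{-p/2}$, $p\ge1$, when $\rank B<d$.
\end{itemize}
For an arbitrary $f$ and $\rank B\le d-2$ we obtain necessary conditions and sufficient conditions, but not a characterization.

Instead of freezing the coefficient $f(y(t))$, we enlarge the space of controlled directions step by step. Large and rapid oscillations in the directions which are already controlled produce, on average, velocities in new directions. For equations without memory this idea goes back to Jurdjevic and Kupka \cite{JK} and to Agrachev and Sarychev \cite{AS}; see \cite{BP} for a recent result on smooth ODEs. The passage from approximate to exact controllability through a family of targets and a fixed point theorem is also known \cite{GHM,Shirikyan}. Continuous families of controls were used in \cite{KPS} for first order triangular Volterra systems. We further borrow chattering from relaxation theory \cite{Warga} and the tracking of a virtual control from backstepping \cite{KKK}. To cope with the memory and with possible nonuniqueness, we carry out every step on the whole interval $[0,T]$, and with feedback laws rather than with individual trajectories.

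Section \ref{sec:prelim} contains the necessary facts from fractional calculus, three obstructions to controllability, and the counterexample. In Section \ref{sec:relaxed} we solve the control problem by means of a relaxed problem on a quotient space. The main results are proved in Section \ref{sec:main}, and the Appendix contains the proof of an extremum principle.

%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%

Throughout, $\al\in(0,1)$ and $|\cdot|$ is the Euclidean norm. For a subspace $W\subset\R^d$, the orthogonal projections onto $W$ and $W^\perp$ are denoted by $P_W$ and $Q_W$.

\begin{defn}
The Riemann--Liouville integral and the Caputo derivative of order $\al$ are
$$
\Ia h(t)=\frac1{\Gamma(\al)}\int_0^t(t-s)^{\al-1}h(s)\,ds,\qquad
\CD y=\frac d{dt}\,{\rm I}^{1-\al}\big(y-y(0)\big).
$$
\end{defn}

For a bounded measurable function $h$ on $[0,\tau]$ we put $\|h\|_*=\max_{0\le t\le\tau}|\int_0^th(s)\,ds|$. This quantity is small when $h$ oscillates rapidly around zero.

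\begin{lem}\label{lem:I}
If $|h|\le M$ on $[0,\tau]$, then for all $s,t\in[0,\tau]$:
\begin{itemize}
\item[(i)] $|\Ia h(t)|\le Mt^\al/\Gamma(\al+1)$ and $|\Ia h(t)-\Ia h(s)|\le2M|t-s|^\al/\Gamma(\al+1)$;
\item[(ii)] $|\Ia h(t)|\le c_\al M^{1-\al}\|h\|_*^\al$, where $c_\al=(2+1/\al)/\Gamma(\al)$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows by integrating the kernel and the difference of the two kernels. For (ii), we may assume $\|h\|_*>0$. Let $r>0$ and $h_1(t)=\int_0^th$. The points $s>t-r$ contribute at most $Mr^\al/\al$ to $\Gamma(\al)|\Ia h(t)|$. If $t>r$, the remaining part is
$$
\int_0^{t-r}(t-s)^{\al-1}h(s)\,ds=r^{\al-1}h_1(t-r)-(1-\al)\int_0^{t-r}(t-s)^{\al-2}h_1(s)\,ds,
$$
and its norm is at most $2r^{\al-1}\|h\|_*$. Take $r=\|h\|_*/M$.
\end{proof}

The next extremum principle is known for differentiable functions \cite{AlRefai,Luchko}. The version needed here is proved in the Appendix.

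\begin{lem}\label{lem:extremum}
Let $\tau>0$, $h\in C([0,\tau];\R)$ and $\xi=\Ia h$. If $\xi\le\xi(\tau)$ on $[0,\tau]$, then
$h(\tau)\ge\xi(\tau)\tau^{-\al}/\Gamma(1-\al)$.
\end{lem}

%%%
\subsection{Mittag-Leffler functions and linear systems}
%%%

Let $E_{\al,\beta}(z)=\sum_{k\ge0}z^k/\Gamma(\al k+\beta)$ and $E_\al=E_{\al,1}$. We use three standard facts \cite{Diethelm,KST}. First, a continuous function $\phi\ge0$ with $\phi\le c\,\Ia\phi$ vanishes identically (the fractional Gronwall lemma). Second, for continuous $p$ the equation $y=a+\Ia(-Ay+p)$ has the unique continuous solution
\begin{equation}\label{eq:duhamel}
y(t)=E_\al(-At^\al)a+\int_0^ts^{\al-1}E_{\al,\al}(-As^\al)p(t-s)\,ds.
\end{equation}
Third, $E_\al(-s)$ decreases from $1$ to $0$ on $[0,\infty)$; it is even completely monotone \cite{Pollard}.

\begin{lem}\label{lem:track}
Let $n>0$, and let $\zeta,z$ be continuous functions on $[0,\tau]$ with $|\zeta|\le\rho$ and $z=\zeta(0)+n\Ia(\zeta-z)$. Then $|z|\le\rho$, and for every $r>0$,
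$$
|z(t)-\zeta(t)|\le\sup_{|s-s'|\le r}|\zeta(s)-\zeta(s')|+2\rho E_\al(-nr^\al),\quad t\in[0,\tau].
$$
\end{lem}

\begin{proof}
The function $k_n(s)=ns^{\al-1}E_{\al,\al}(-ns^\al)=-\frac d{ds}E_\al(-ns^\al)$ is a probability density on $(0,\infty)$ with $\int_r^\infty k_n=E_\al(-nr^\al)$. By \eqref{eq:duhamel}, $z(t)=\int_0^\infty k_n(s)\zeta(\max\{t-s,0\})\,ds$. This gives $|z|\le\rho$. The second estimate follows by splitting the integral at $s=r$.
\end{proof}

We also need the linear controllability theorem (cf. \cite{Matignon}) in a rescaled form.

\begin{lem}\label{lem:linear}
Assume \eqref{eq:kalman}. There is $C_0=C_0(\al,A,B)>0$ with the following property. For every $T>0$ and $a,b\in\R^d$ there are continuous functions $Y=Y_{a,b}$ and $u$ on $[0,T]$, depending linearly on $(a,b)$, such that
$$
Y=a+\Ia(-T^{-\al}AY+Bu),\qquad Y(T)=b,\qquad |Y|\le C_0(|a|+|b|).
$$
\end{lem}

\begin{proof}
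Let $T=1$, and consider the linear map $u\mapsto\int_0^1s^{\al-1}E_{\al,\al}(-As^\al)Bu(1-s)\,ds$ on $C([0,1];\R^N)$. If $w$ is orthogonal to its range, then $w^{\rm T}E_{\al,\al}(-\lambda A)B=0$ for $\lambda\in(0,1)$. Hence $w^{\rm T}A^kB=0$ for all $k$, and $w=0$. The map therefore has a linear right inverse, and the claim follows from \eqref{eq:duhamel}. For general $T$, use $Y(t/T)$ and $T^{-\al}u(t/T)$.
\end{proof}

%%%
\subsection{The nonlinear system. Obstructions}
%%%

From now on we write $F(y)=-f(y)Ay$.

\begin{defn}
Let $u\in L^1((0,T);\R^N)$. A solution of \eqref{eq:sys}, \eqref{eq:init} is a function $y\in C([0,T];\R^d)$ such that $y(0)=y_0$ and $y=y_0+\Ia(F(y)+Bu)$ almost everywhere. We say that $u$ steers $y_0$ to $y_T$ in time $T$ if there is a solution with $y(T)=y_T$.
\end{defn}

If $F$ is locally Lipschitz, as in \cite{JKM}, the Gronwall lemma shows that each control has at most one solution. Our negative results hold for all $L^1$ controls. They rest on the identity
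\begin{equation}\label{eq:projected}
Q_Wy(t)=Q_Wy_0+\Ia\big(Q_WF(y)\big)(t),\qquad W\supset\im B,
\end{equation}
which holds for every $t$ because both sides are continuous. Recall that \eqref{eq:kalman} fails exactly when some proper subspace $W\supset\im B$ satisfies $AW\subset W$.

\begin{lem}\label{lem:obstr}
Let $y$ be a solution on $[0,T]$ and let $W\supset\im B$ be a subspace.
\begin{itemize}
\item[(i)] If $AW\subset W$ and $y_0=0$, then $y(T)\in W$.
\item[(ii)] Suppose that $|Q_WF(z)|\le M$ whenever $|Q_Wz|\le r$, and that $MT^\al<r\Gamma(\al+1)$. If $y_0=0$, then $|Q_Wy(T)|<r$.
\item[(iii)] If $w\perp\im B$ and $\la w,y_0\ra<c\le\la w,y(T)\ra$, then
$$
\sup_{\la w,z\ra=c}\la w,F(z)\ra\ge\frac{c-\la w,y_0\ra}{\Gamma(1-\al)\,T^\al}.
$$
\end{itemize}
\end{lem}

\begin{proof}
(i) We have $Q_WA=Q_WAQ_W$, and $f(y(t))$ is bounded. By \eqref{eq:projected}, the Gronwall lemma applies to $|Q_Wy|$.

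(ii) If there were a first time at which $|Q_Wy|=r$, then \eqref{eq:projected} and Lemma \ref{lem:I}\,(i) would give $r\le MT^\al/\Gamma(\al+1)$.

(iii) Apply Lemma \ref{lem:extremum} to $h=\la w,F(y)\ra$ and $\xi=\la w,y-y_0\ra$, with $\tau\le T$ the first time at which $\la w,y\ra=c$.
\end{proof}

\begin{ex}\label{ex:counter}
Let
\begin{equation}\label{eq:AB}
A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},
\end{equation}
and $f(y)=(1+|y|^2)^{-1}$. The matrix $A$ is symmetric and positive definite, \eqref{eq:kalman} holds, and $f$ is smooth and positive. Thus all the hypotheses of \cite[Th.~4.3]{JKM} are satisfied. However, $|F|\le3/2$, so by \eqref{eq:projected} the first component of every solution satisfies
$$
|y_1(T)-y_1(0)|\le\frac{3T^\al}{2\Gamma(\al+1)}.
$$
The system is therefore not controllable in any time.

The step of \cite{JKM} which fails here is Lemma 4.2\,(iii). It bounds the inverse Gramian of the system with frozen coefficient $f(v(t))$ uniformly over all $v$ with $f(v)\le1$. For constant $v$ with $f(v)\to0$, this Gramian tends to a multiple of the singular matrix $BB^{\rm T}$.
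\end{ex}

%%%%%
\section{Relaxed control problem}\label{sec:relaxed}
%%%%%

In this section only the continuity of $F$ is used. Fix $T>0$ and $y_0,y_T\in\R^d$, and let $\Theta$ be the closed unit ball centered at $y_T$. Its points serve as auxiliary targets. For a subspace $W$ and $R>0$ put
$$
\Omega_W=\Theta\times[0,T]\times W^\perp,\qquad\Omega_W^R=\{(\theta,t,x)\in\Omega_W:|x|\le R\}.
$$
We write $q=(\theta,t,x)$, and denote by $\pi_R$ the nearest point projection onto the closed ball of radius $R$ centered at the origin. If the $W$-component of the state could be chosen freely, the averaged velocities of the other component $x\in W^\perp$ would fill the closed convex hull
$$
\cV_W(x)=\overline{\rm co}\,\{Q_WF(x+v):v\in W\}.
$$
The relaxed problem consists of steering $x$ with velocities from this set.

%%%
\subsection{Steering fields}
%%%

\begin{defn}\label{def:steer}
A continuous map $G:\Omega_W\to W^\perp$ is a steering field modulo $W$, of radius $R>|Q_Wy_0|$, if the following holds for all $\theta\in\Theta$ and $\tau\in[0,T]$. Every continuous solution $x:[0,\tau]\to W^\perp$ of
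\begin{equation}\label{eq:closed}
x=Q_Wy_0+\Ia G(\theta,\cdot,x(\cdot))
\end{equation}
satisfies $|x|<R$ on $[0,\tau]$ and, if $\tau=T$, also $|x(T)-Q_W\theta|<1$.
\end{defn}

It is enough to check this for solutions with $|x|\le R$, since any other solution can be stopped when $|x|$ first reaches $R$. For an arbitrary continuous $x:[0,\tau]\to W^\perp$, we call
$$
\max_{[0,\tau]}\big|x-Q_Wy_0-\Ia G(\theta,\cdot,x(\cdot))\big|
$$
the \emph{defect} of $x$ with respect to $G$ and $\theta$. Steering fields tolerate small defects.

\begin{lem}\label{lem:tol}
Let $G$ be a steering field modulo $W$ of radius $R$. There is $\delta>0$, called a tolerance of $G$, with the following property. For all $\theta$ and $\tau$, every continuous $x:[0,\tau]\to W^\perp$ with $|x|\le R$ and defect at most $\delta$ satisfies $|x|<R$ on $[0,\tau]$ and, if $\tau=T$, also $|x(T)-Q_W\theta|<1-\delta$.
\end{lem}

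\begin{proof}
Otherwise, after shortening the intervals, we find $\theta_n,\tau_n,x_n$ with $|x_n|\le R$ and defect at most $1/n$ such that either $|x_n(\tau_n)|=R$, or $\tau_n=T$ and $|x_n(T)-Q_W\theta_n|\ge1-1/n$. Extend $x_n$ to $[0,T]$ by the value $x_n(\tau_n)$. Then $x_n$ is uniformly within $1/n$ of
$$
t\mapsto Q_Wy_0+\big(\Ia G(\theta_n,\cdot,x_n(\cdot))\big)(\min\{t,\tau_n\}).
$$
These functions are bounded and equicontinuous by Lemma \ref{lem:I}\,(i). Along a subsequence, the same alternative holds for all $n$, $\theta_n\to\theta$, $\tau_n\to\tau$, and $x_n\to x$ uniformly. The limit solves \eqref{eq:closed} on $[0,\tau]$, and either $|x(\tau)|=R$, or $\tau=T$ and $|x(T)-Q_W\theta|\ge1$. This contradicts Definition \ref{def:steer}.
\end{proof}

\begin{defn}
A $W$-feedback is a bounded continuous map $\sigma:\Omega_W\to W$ such that
\begin{equation}\label{eq:ends}
\sigma(\theta,0,x)=P_Wy_0,\qquad\sigma(\theta,T,x)=P_W\theta,
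\end{equation}
and $q\mapsto Q_WF(x+\sigma(q))$ is a steering field modulo $W$.
\end{defn}

%%%
\subsection{Convexification. Tracking}
%%%

We first realize relaxed velocities by rapid oscillations of the $W$-component.

\begin{lem}\label{lem:convex}
Let $G$ be a steering field modulo $W$ of radius $R$, with $G(q)\in\cV_W(x)$ for all $q\in\Omega_W^R$. Then a $W$-feedback exists.
\end{lem}

\begin{proof}
Let $\delta$ be a tolerance of $G$ and put $\eps=\delta\,\Gamma(\al+1)/(4T^\al)$. At each point of $\Omega_W^R$, the vector $G(q)$ is at distance less than $\eps$ from a finite convex combination of vectors $Q_WF(x+v)$, $v\in W$. By continuity, the same vectors $v$ and the same weights serve in a neighborhood of that point. A finite partition of unity on the compact set $\Omega_W^R$ thus gives $v_1,\dots,v_m\in W$ and continuous functions $p_i\ge0$ with $\sum_ip_i=1$ such that
$$
\Big|G(q)-\sum_{i=1}^mp_i(q)Q_WF(x+v_i)\Big|\le\eps,\quad q\in\Omega_W^R.
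$$
Extend $p_i$ to $\Omega_W$ by composing with $\pi_R$ in the variable $x$. Set
$$
\rho=\max\{|v_1|,\dots,|v_m|,|y_0|,|y_T|+1\},\qquad M=1+\max_{|y|\le R+\rho}|F(y)|.
$$

Let $S(q,\cdot)$ be the $1$-periodic function which takes on $[0,1)$ the values $v_1,\dots,v_m$ on consecutive intervals of lengths $p_1(q),\dots,p_m(q)$. Choose $\eta\in(0,1)$ with $2Mm\eta\le\eps$, and define
$$
S_\eta(q,s)=\frac1\eta\int_s^{s+\eta}S(q,s')\,ds',\quad H(q,s)=Q_WF(x+S_\eta(q,s)),\quad\bar H(q)=\int_0^1H(q,s)\,ds.
$$
The function $S_\eta$ is jointly continuous and bounded by $\rho$. In each period it differs from $S(q,\cdot)$ on a set of measure at most $m\eta$. Hence
\begin{equation}\label{eq:Hbar}
|\bar H-G|\le\eps+2Mm\eta\le2\eps\quad\text{on }\Omega_W^R.
\end{equation}
For $n\ge2/T$ let $\chi_n(t)=\max\{1-nt,0\}$ and
$$
\sigma_n(q)=\chi_n(t)P_Wy_0+\chi_n(T-t)P_W\theta+\big(1-\chi_n(t)-\chi_n(T-t)\big)S_\eta(q,nt).
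$$
This map is continuous, is bounded by $\rho$, and satisfies \eqref{eq:ends}. We show that $G_n(q)=Q_WF(x+\sigma_n(q))$ is a steering field of radius $R$ for large $n$.

Let $x$ solve \eqref{eq:closed} for $G_n$ on $[0,\tau]$, with $|x|\le R$, and put $q(t)=(\theta,t,x(t))$. By Lemma \ref{lem:I}\,(i), $x$ is $\al$-H\"older with constant $2M/\Gamma(\al+1)$. Since $H$ is uniformly continuous on $\Omega_W^R\times\R$, there are numbers $\gamma_n\to0$, independent of $\theta,\tau,x$, such that
$$
|H(q(t),s)-H(q(t'),s)|\le\gamma_n\quad\text{for }|t-t'|\le1/n,\ s\in\R.
$$
Consider $h(t)=G_n(q(t))-\bar H(q(t))$, which is bounded by $2M$. On an interval $[j/n,(j+1)/n]$ contained in $[0,\tau]\cap[1/n,T-1/n]$ we have $h(t)=H(q(t),nt)-\bar H(q(t))$. If $q(t)$ is replaced by $q(j/n)$, the integral over this interval vanishes. So the integral of $h$ over it has norm at most $2\gamma_n/n$. Those intervals which lie in $[0,t]$ cover it up to a set of measure at most $3/n$. Therefore
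$$
\|h\|_*\le2T\gamma_n+6M/n.
$$
By Lemma \ref{lem:I}\,(ii), $|\Ia h|\le\delta/2$ for large $n$, uniformly in $\theta,\tau,x$. By \eqref{eq:Hbar} and the choice of $\eps$, the defect of $x$ with respect to $G$ is then at most $\delta$. Lemma \ref{lem:tol} completes the proof.
\end{proof}

Next, we let a part of the freely chosen component become a state variable, which follows its prescribed value.

\begin{lem}\label{lem:gain}
Let $W\subset W'$ and $Z=W'\cap W^\perp$. If a $W'$-feedback exists, then there are continuous maps $\beta:\Omega_W\to W$ and $\omega:\Omega_W\to Z$ such that
\begin{equation}\label{eq:G}
G(q)=Q_{W'}F(x+\beta(q))+\omega(q)
\end{equation}
is a steering field modulo $W$.
\end{lem}

\begin{proof}
Let $\sigma$ be a $W'$-feedback and $\rho=\sup|\sigma|$. Let $G'$ be its steering field, with radius $R'$ and tolerance $\delta$. Decompose $x\in W^\perp$ as $x=x'+z$, with $x'\in W'^\perp$ and $z\in Z$, and put
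$$
\beta(q)=P_W\sigma(\theta,t,x'),\qquad\omega(q)=n\big(P_Z\sigma(\theta,t,x')-z\big).
$$
Let $x=x'+z$ solve \eqref{eq:closed} on $[0,\tau]$, and set $\zeta(t)=P_Z\sigma(\theta,t,x'(t))$. Since $\zeta(0)=P_Zy_0$ by \eqref{eq:ends}, the equation splits into
\begin{equation}\label{eq:split}
x'=Q_{W'}y_0+\Ia Q_{W'}F\big(x'+\sigma(\theta,\cdot,x')+z-\zeta\big),\qquad z=\zeta(0)+n\Ia(\zeta-z).
\end{equation}
Lemma \ref{lem:track} gives $|z|\le\rho$.

Let $\tau'\le\tau$ be maximal with $|x'|\le R'$ on $[0,\tau']$. On this interval the argument of $F$ in \eqref{eq:split} has norm at most $R'+3\rho$. Thus $x'$ is $\al$-H\"older there, with a constant independent of $n$, $\theta$ and the solution. As $\sigma$ is uniformly continuous on $\Omega_{W'}^{R'}$, the functions $\zeta$ have a common modulus of continuity on their intervals $[0,\tau']$. By Lemma \ref{lem:track}, $\max_{[0,\tau']}|z-\zeta|\to0$ as $n\to\infty$, uniformly in $\theta$, $\tau$ and the solution.

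Since $F$ is uniformly continuous on bounded sets, we can fix $n$ so large that, on $[0,\tau']$, both $|z-\zeta|$ and the defect of $x'$ with respect to $G'$ are at most $\delta$. Lemma \ref{lem:tol} gives $|x'|<R'$ on $[0,\tau']$. Hence $\tau'=\tau$ and $|x|<R'+\rho$. If $\tau=T$, then $\zeta(T)=P_Z\theta$, and
$$
|x(T)-Q_W\theta|\le|x'(T)-Q_{W'}\theta|+|z(T)-\zeta(T)|<(1-\delta)+\delta=1.
$$
So $G$ is a steering field of radius $R'+\rho$.
\end{proof}

%%%
\subsection{Controllability}
%%%

The two lemmas can be applied alternately along suitable chains of subspaces. These chains do not depend on $T$, $y_0$ or $y_T$.

\begin{defn}\label{def:attain}
For subspaces $W\subset W'$ we write $W\prec W'$ if
$$
\sup_{v\in W}\la w,F(y+v)\ra=+\infty\quad\text{for all }y\in\R^d\text{ and }w\in W^\perp\setminus W'^\perp.
$$
A subspace $W$ is attainable if there is a chain $\im B=W_0\prec W_1\prec\dots\prec W_k=W$, $k\ge0$.
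\end{defn}

\begin{thm}\label{thm:relaxed}
Let $W$ be attainable. Suppose that there is a steering field modulo $W$, of radius $R$, whose value at every $q\in\Omega_W^R$ lies in $\cV_W(x)$. Then some $u\in C_c^\infty((0,T);\R^N)$ steers $y_0$ to $y_T$ in time $T$.

In particular, if $\R^d$ is attainable, then such a control exists for all $T>0$ and $y_0,y_T\in\R^d$.
\end{thm}

\begin{proof}
The second claim is the case $W=\R^d$ of the first, with the zero field on $W^\perp=\{0\}$.

Take a chain as in Definition \ref{def:attain}. By Lemma \ref{lem:convex}, a $W_k$-feedback exists. Suppose that a $W_{j+1}$-feedback exists, and let $G$ be the field \eqref{eq:G} for the pair $W_j\subset W_{j+1}$. We claim that $G(q)\in\cV_{W_j}(x)$ for all $q$. If not, the separation theorem gives $w\in W_j^\perp$ with
$$
\la w,G(q)\ra>\sup_{v\in W_j}\la w,F(x+v)\ra.
$$
The supremum is finite, so $w\in W_{j+1}^\perp$. But then $\la w,G(q)\ra=\la w,F(x+\beta(q))\ra$ with $\beta(q)\in W_j$, which is a contradiction. Lemma \ref{lem:convex} now gives a $W_j$-feedback. By induction, an $(\im B)$-feedback exists.

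Apply Lemma \ref{lem:gain} once more, to the pair $\{0\}\subset\im B$. We obtain a steering field $G$ modulo $\{0\}$ with $G(\theta,t,y)-F(y)\in\im B$. Thus
$$
G(\theta,t,y)=F(y)+B\kappa(\theta,t,y)
$$
for a continuous $\R^N$-valued map $\kappa$. Let $R_0$ and $\delta$ be its radius and tolerance, and let $M$ bound $|\kappa|$ for $|y|\le R_0$.

It remains to smooth the control and to reach the target exactly. For $0<\eps<T/4$, let $\varrho_\eps$ be a smooth probability density supported in $[-\eps,\eps]$, and put
$$
J_\eps h(t)=\int_{2\eps}^{T-2\eps}\varrho_\eps(t-s)h(s)\,ds.
$$
If $|h|\le M$, then $J_\eps h\in C_c^\infty((0,T);\R^N)$ and $|J_\eps h|\le M$. By Fubini's theorem, $\int_0^tJ_\eps h=\int_0^Ta_t(s)h(s)\,ds$, where $0\le a_t\le1$ and $a_t$ is the indicator function of $[0,t]$ outside a set of measure at most $6\eps$. Hence $\|J_\eps h-h\|_*\le6M\eps$. By Lemma \ref{lem:I}\,(ii), we can fix $\eps$ such that
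\begin{equation}\label{eq:moll}
|\Ia B(J_\eps h-h)|\le\delta\ \text{ on }[0,T]\quad\text{whenever }|h|\le M.
\end{equation}

Let $\mathcal K$ be the closed convex set of pairs $(y,\theta)\in C([0,T];\R^d)\times\Theta$ with $|y|\le R_0$. For such a pair define
$$
u=J_\eps\kappa(\theta,\cdot,y(\cdot)),\qquad\tilde y=y_0+\Ia(F(y)+Bu),\qquad
\cT(y,\theta)=\Big(\pi_{R_0}\circ\tilde y,\ y_T+\pi_1\big(\theta-\tilde y(T)\big)\Big).
$$
The map $\cT:\mathcal K\to\mathcal K$ is continuous. Its range is relatively compact by Lemma \ref{lem:I}\,(i) and the Arzel\`a--Ascoli theorem. By Schauder's theorem it has a fixed point $(y,\theta)$.

Let $\tau\le T$ be maximal with $|\tilde y|\le R_0$ on $[0,\tau]$. On this interval $y=\tilde y$, and by \eqref{eq:moll} the defect of $y$ with respect to $G$ is at most $\delta$. Lemma \ref{lem:tol} gives $|\tilde y|<R_0$ on $[0,\tau]$, so $\tau=T$ and $y$ is a solution with control $u$. The same lemma gives $|\theta-y(T)|<1$. The second component of the fixed point equation therefore reads $\theta=y_T+\theta-y(T)$, that is, $y(T)=y_T$.
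\end{proof}

%%%%%
\section{The main result}\label{sec:main}
%%%%%

We now use the particular form $F(y)=-f(y)Ay$ to find attainable subspaces. The standing assumptions are:
\begin{itemize}
\item[(a1)] $\al\in(0,1)$, and $A\in\R^{d\times d}$, $B\in\R^{d\times N}$ are arbitrary;
\item[(a2)] $f:\R^d\to[0,\infty)$ is continuous.
\end{itemize}
Put $V_0=\im B$ and $V_{j+1}=V_j+AV_j$, so that \eqref{eq:kalman} means $V_{d-1}=\R^d$. We need two more lemmas.

\begin{lem}\label{lem:ray}
Let $V$ be a subspace such that $\limsup_{s\to\infty}sf(y+sv)=\infty$ for all $y\in\R^d$ and $v\in V\setminus\{0\}$. Then $V\prec V+AV$.
\end{lem}

\begin{proof}
If $w$ is orthogonal to $V$ but not to $V+AV$, there is $v\in V$ with $\la w,Av\ra=-1$. Then $\la w,F(y+sv)\ra=f(y+sv)(s-\la w,Ay\ra)$ is unbounded above as $s\to\infty$.
\end{proof}

For moderate functions, every subspace either can be enlarged or carries an obstruction.

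\begin{lem}\label{lem:moderate}
Let $f$ be moderate, let $W$ be a subspace, and put $M_W=\sup_{v\in W}f(v)|Q_WAv|$.
\begin{itemize}
\item[(i)] For every $h\in\R^d$ there is $c_h>0$ such that $c_hf(v)\le f(h\pm v)\le c_h^{-1}f(v)$ for all $v\in\R^d$.
\item[(ii)] If $M_W=\infty$, then $W\prec W'$ for some subspace $W'$ strictly larger than $W$.
\item[(iii)] If $M_W<\infty$, then $AW\subset W$ or $Q_WF$ is bounded on $\{y:|Q_Wy|\le1\}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{eq:moderate}, $f(-y)\le Lf(y)$ and
\begin{equation}\label{eq:shift}
f(y+e)\le Lf(-y)\le L^2f(y),\quad|e|\le1.
\end{equation}
The claim follows by iterating these inequalities.

(ii) Consider the subspace
$$
X=\Big\{w\in W^\perp:\ \sup_{v\in W}f(v)|\la w,Av\ra|<\infty\Big\}.
$$
Since $M_W=\infty$, we have $X\ne W^\perp$, so $W'=X^\perp$ strictly contains $W$. Let $w\in W^\perp\setminus X$ and $y\in\R^d$. The linear form $v\mapsto\la w,Av\ra$ is nonzero on $W$, so there is $h\in y+W$ with $\la w,Ah\ra=0$. For every $v\in W$, one of the two signs gives
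$$
\la w,F(h\pm v)\ra=f(h\pm v)|\la w,Av\ra|\ge c_hf(v)|\la w,Av\ra|.
$$
The right-hand side is unbounded on $W$, and $h\pm v\in y+W$. Thus $W\prec W'$.

(iii) Suppose that $AW\not\subset W$, and choose a unit vector $e\in W$ with $Q_WAe\ne0$. By \eqref{eq:shift}, for $v\in W$,
$$
f(v)|Q_WAe|\le L^2f(v+e)|Q_WA(v+e)|+f(v)|Q_WAv|\le(L^2+1)M_W.
$$
So $f$ is bounded on $W$, say by $M'$. If $y=v+x$ with $v\in W$ and $|x|\le1$, then
$$
|Q_WF(y)|\le L^2f(v)\big(|Q_WAv|+\|A\|\big)\le L^2\big(M_W+M'\|A\|\big),
$$
as required.
\end{proof}

We can now state and prove the main theorem.

\begin{thm}\label{thm:main}
Assume (a1) and (a2).
\begin{itemize}
\item[(i)] If \eqref{eq:kalman} holds and $|y|f(y)$ is unbounded on every half-line in $\R^d$, then \eqref{eq:sys} is controllable in every time $T>0$.
\item[(ii)] If $f$ is moderate or radial, then \eqref{eq:sys} is controllable in every time $T>0$ if and only if \eqref{eq:NK} holds.
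\item[(iii)] If $f$ is radial and $\rank B<d$, then \eqref{eq:NK} holds if and only if \eqref{eq:kalman} holds and $\sup_y|y|f(y)=\infty$. When this fails, \eqref{eq:sys} is not controllable in any time.
\item[(iv)] Let $\rank B=d-1$, let $w$ be a unit normal to $\im B$, and let $T>0$. Then \eqref{eq:sys} is controllable in time $T$ if and only if $f(y)\la w,Ay\ra$ is unbounded above and below on every hyperplane $\la w,y\ra=c$, $c\in\R$.
\end{itemize}
Whenever one of these statements gives controllability, the controls can be chosen in $C_c^\infty((0,T);\R^N)$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:relaxed}, each sufficiency claim, with smooth controls, follows once $\R^d$ is shown to be attainable.

(i) Lemma \ref{lem:ray} gives $V_0\prec V_1\prec\dots\prec V_{d-1}=\R^d$.

(ii) Let $f$ be moderate. If \eqref{eq:NK} holds, we start from $\im B$ and apply Lemma \ref{lem:moderate}\,(ii) repeatedly. The dimension increases at each step, so $\R^d$ is attainable. If \eqref{eq:NK} fails for a subspace $W$, we apply Lemma \ref{lem:moderate}\,(iii). When $AW\subset W$, no state outside $W$ can be reached from $0$, by Lemma \ref{lem:obstr}\,(i). Otherwise, no state with $|Q_Wy_T|\ge1$ can be reached from $0$ in a small time, by Lemma \ref{lem:obstr}\,(ii).

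Let $f$ be radial. If $\rank B=d$, then \eqref{eq:NK} is vacuous and $\R^d=\im B$ is attainable. The remaining case is treated together with (iii).

(iii) Write $f(y)=\varphi(\|y\|)$. Suppose that \eqref{eq:kalman} holds and $\sup|y|f(y)=\infty$. Then $r_n\varphi(r_n)\to\infty$ for some $r_n\to\infty$. Given $y$ and $v\ne0$, for large $n$ there is $s_n>0$ with $\|y+s_nv\|=r_n$. So $|y|f(y)$ is unbounded on every half-line, and (i) gives controllability in every time. Moreover, each proper subspace $W\supset\im B$ contains a vector $v$ with $Av\notin W$, and $f(sv)\dist(sAv,W)$ is unbounded for $s>0$. Hence \eqref{eq:NK} holds.

If \eqref{eq:kalman} fails, then \eqref{eq:NK} fails for $W=V_{d-1}$, and Lemma \ref{lem:obstr}\,(i) excludes controllability in any time. If $|y|f(y)$ is bounded, then $F$ is bounded and \eqref{eq:NK} fails for $W=\im B$. In that case Lemma \ref{lem:obstr}\,(ii), with $r$ large, excludes controllability in any time.

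(iv) The stated condition means precisely that $\im B\prec\R^d$, so it is sufficient. Conversely, assume controllability in time $T$, fix $c$, and steer $(c-r)w$ to $cw$, where $r>0$. By Lemma \ref{lem:obstr}\,(iii),
$$
\sup_{\la w,y\ra=c}\la w,F(y)\ra\ge\frac r{\Gamma(1-\al)T^\al}.
$$
Since $r$ is arbitrary, the supremum is infinite. The same argument applies to $-w$.
\end{proof}

When the growth conditions fail, the Kalman condition still plays its role in the above cases (with $f$ positive), provided that the time may depend on the data.

\begin{thm}\label{thm:large}
Assume (a1) and let $f$ be continuous and positive. Suppose that $f$ is moderate, or $f$ is radial, or $\rank[B|AB]=d$. If \eqref{eq:kalman} holds, then there is $C=C(\al,A,B)$ such that any $y_0$ can be steered to any $y_T$, by a control in $C_c^\infty((0,T);\R^N)$, in every time $T$ satisfying
\begin{equation}\label{eq:time}
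T^\al\min\big\{f(y):|y|\le C(1+|y_0|+|y_T|)\big\}\ge1.
\end{equation}
If \eqref{eq:kalman} fails, then, for any continuous $f$, some states cannot be reached from $0$ in any time.
\end{thm}

Note that \eqref{eq:kalman} and $\rank B\ge d-1$ together imply $\rank[B|AB]=d$.

\begin{proof}
The last claim follows from Lemma \ref{lem:obstr}\,(i). Assume \eqref{eq:kalman}. We first find an attainable subspace $W$ such that
\begin{equation}\label{eq:zero}
0\in\cV_W(x)\quad\text{for all }x\in W^\perp.
\end{equation}
If $\rank[B|AB]=d$, take $W=\im B$. Then $Q_WAW=W^\perp$, so each set $x+W$ contains a point with $Q_WAy=0$, and \eqref{eq:zero} follows.

Let $f$ be moderate or radial. For a nonzero subspace $V$, the number $\inf_{y+V}f$ is then either zero for all $y$ or positive for all $y$. In the moderate case this follows from Lemma \ref{lem:moderate}\,(i). If $f(y)=\varphi(\|y\|)$, the infimum vanishes exactly when $\liminf_{r\to\infty}\varphi(r)=0$. Let $j$ be the first index for which $V_j=\R^d$ or $\inf_{V_j}f=0$, and put $W=V_j$. By Lemma \ref{lem:ray}, $V_0\prec\dots\prec V_j$, so $W$ is attainable. If $W=\R^d$, then \eqref{eq:zero} is trivial. Otherwise, given $x$, choose $v_n\in W$ with $a_n=f(x+v_n)\to0$, and let $b_n=f(x-v_n)$. Then
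$$
\frac{b_n}{a_n+b_n}F(x+v_n)+\frac{a_n}{a_n+b_n}F(x-v_n)=-\frac{2a_nb_n}{a_n+b_n}Ax\longrightarrow0,
$$
which proves \eqref{eq:zero}.

Now put $\rho=C_0(1+|y_0|+|y_T|)$ and $Y_\theta=Y_{y_0,\theta}$, with the notation of Lemma \ref{lem:linear}. Then $|Y_\theta|\le\rho$ for $\theta\in\Theta$. Define
$$
G(\theta,t,x)=-T^{-\al}Q_WA\big(x+P_WY_\theta(t)\big).
$$
For this field \eqref{eq:closed} is a linear equation, and its only solution is $Q_WY_\theta$. Hence $G$ is a steering field modulo $W$ of radius $2\rho$. For $|x|\le2\rho$, the point $y=x+P_WY_\theta(t)$ satisfies $|y|\le3\rho$, and
$$
G(\theta,t,x)=\lambda\,Q_WF(y),\qquad\lambda=\frac1{T^\al f(y)}.
$$
If \eqref{eq:time} holds with $C=3C_0$, then $0<\lambda\le1$. By \eqref{eq:zero} and convexity, $G(\theta,t,x)\in\cV_W(x)$, and Theorem \ref{thm:relaxed} applies.
\end{proof}

For powers, the two theorems give the critical exponent and the exact order of the control time.

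\begin{cor}
Assume \eqref{eq:kalman} and $\rank B<d$, and let $f(y)=(1+|y|^2)^{-p/2}$, $p\in\R$. If $p<1$, then \eqref{eq:sys} is controllable in every time. If $p\ge1$, it is not controllable in any time. In the latter case, let $T_*(r)$ be the infimum of the times $T$ in which every state of norm at most $r$ can be steered to every such state. Then, with positive constants depending only on $\al,p,A,B$,
$$
c_1r^{p/\al}\le T_*(r)\le c_2r^{p/\al},\quad r\ge1.
$$
\end{cor}

\begin{proof}
The first two claims follow from Theorem \ref{thm:main}\,(ii), (iii), and the upper bound follows from \eqref{eq:time}. For the lower bound, take a unit vector $w\perp\im B$ and steer $0$ to $rw$. On the hyperplane $\la w,y\ra=r$ we have $|F(y)|\le\|A\||y|^{1-p}\le\|A\|r^{1-p}$. Lemma \ref{lem:obstr}\,(iii) gives $\Gamma(1-\al)\|A\|T^\al\ge r^p$.
\end{proof}

\begin{ex}
Condition \eqref{eq:NK} also detects the directions in which $f$ decays. Let $f(y)=(1+|\Lambda y|^2)^{-p/2}$, where $p\ge1$ and $\Lambda$ is a matrix with $d$ columns. This function is moderate. If $A(W\cap\ker\Lambda)\subset W$, then $|Q_WAv|\le c|\Lambda v|$ on $W$, so $M_W<\infty$. Otherwise $M_W=\infty$, because $f=1$ on $\ker\Lambda$. Thus the system is controllable in every time if and only if no proper subspace $W\supset\im B$ satisfies $A(W\cap\ker\Lambda)\subset W$. For the matrices \eqref{eq:AB}, this is the case for $f=(1+y_1^2)^{-1}$ but not for $f=(1+y_2^2)^{-1}$.
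\end{ex}

\begin{rem}
A single line can destroy controllability. Take the matrices \eqref{eq:AB} and
$$
f(y)=(y_1-1)^2+(1+|y|^2)^{-1}.
$$
Then \eqref{eq:NK} holds, and $|y|f(y)$ is unbounded on every half-line which is not contained in the line $y_1=1$. On that line $F$ is bounded, so by Theorem \ref{thm:main}\,(iv) the system is not controllable in any time. Hence part (i) of that theorem does not allow even one exceptional line, and the restriction on $f$ in part (ii) cannot simply be omitted.
\end{rem}

%%%%%
\section*{Appendix}
%%%%%

We prove Lemma \ref{lem:extremum}. Put $\ell(t)=t^{-\al}/\Gamma(1-\al)$ and $\eta=\xi(\tau)-\xi\ge0$. We first show that
\begin{equation}\label{eq:littleo}
\eta(s)=o\big((\tau-s)^\al\big)\quad\text{as }s\uparrow\tau.
\end{equation}
Given $\gamma>0$, choose a polynomial $p$ with $|h-p|\le\gamma$ on $[0,\tau]$. The function $\Ia p$ is differentiable at $\tau$. By Lemma \ref{lem:I}\,(i), $\Ia(h-p)$ is $\al$-H\"older with constant $2\gamma/\Gamma(\al+1)$. Hence $\limsup_{s\uparrow\tau}\eta(s)(\tau-s)^{-\al}\le2\gamma/\Gamma(\al+1)$, and \eqref{eq:littleo} follows.

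Since ${\rm I}^{1-\al}\Ia h(t)=\int_0^th$, we have
$$
\int_0^th(s)\,ds=\xi(\tau)\int_0^t\ell(s)\,ds-\int_0^t\ell(t-s)\eta(s)\,ds.
$$
Subtract this identity at $t=\tau-\eps$ from the one at $t=\tau$. As $\ell$ is decreasing and $\eta\ge0$, the term $\int_0^{\tau-\eps}\big(\ell(\tau-\eps-s)-\ell(\tau-s)\big)\eta(s)\,ds$ is nonnegative. Therefore
$$
\int_{\tau-\eps}^\tau h(s)\,ds\ge\xi(\tau)\int_{\tau-\eps}^\tau\ell(s)\,ds-\int_{\tau-\eps}^\tau\ell(\tau-s)\eta(s)\,ds.
$$
By \eqref{eq:littleo}, the last integral is $o(\eps)$. Dividing by $\eps$ and letting $\eps\to0$, we obtain $h(\tau)\ge\xi(\tau)\ell(\tau)$. \qed

\end{document}
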